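# Bayesian Strategic Classification in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian strategic classification (Cohen et al., 2024), agents hold a prior over the deployed classifier and the learner decides how much to tell them. The known algorithms work only in low dimension. For $n$ linear classifiers in $\mathbb R^d$, a best response takes $O(n^d)$ oracle calls, and the learner's problem has been solved only for $d=1$ and uniform priors.

We show that both problems are governed by a parameter $\Lambda$ of the population, which we call its *local dimension*. It never exceeds $d$. If agents can move a bounded number of standard deviations in Euclidean distance, it is a constant for Gaussian, log-concave and randomly perturbed populations. Among all the cells cut out by $n$ hyperplanes, an agent can reach only $\exp(O(\Lambda^{1/3}n^{2/3}))$ in expectation.

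As a result, agents can find $\varepsilon$-best responses with $\exp(O(\Lambda/\varepsilon^2))$ oracle calls, independently of $n$ and $d$, and the dependence on $\varepsilon$ is optimal. For constant $\Lambda$, we give a polynomial-time approximation scheme for the learner's information release problem. It handles any dimension, arbitrary priors, and fairness objectives over a fixed number of groups with different priors. The scheme competes with every release that does not rely on agents being nearly indifferent, and without this restriction even approximation is NP-hard. When the learner can commit to a policy and agents' stakes vary, no such restriction is needed. Announcing a list of $\Lambda\cdot\mathrm{poly}(1/\varepsilon)$ candidate classifiers is then within $\varepsilon$ of every public disclosure policy.

## 1 Introduction

People who are scored by an algorithm adapt to it, usually without knowing it exactly. A borrower has only a rough idea of how a lender weighs income, debt and payment history, and a job candidate can only guess what a screening tool rewards. The institution can shape these beliefs through what it discloses, and its choice affects both the accuracy and the fairness of its decisions.

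Cohen, Sharifi-Malvajerdi, Stangl, Vakilian and Ziani (2024) added this choice to the strategic classification model of Hardt et al. (2016). In their model, agents share a prior over classifiers. The learner publishes a set containing the deployed classifier, and agents best respond to the prior conditioned on that set. Cohen et al. showed that a partial release can beat full transparency, and asked which release is best.

Their algorithms leave this question open for scoring rules with many features. They solve the learner's problem for a single test score and a uniform prior. For linear classifiers, they find a best response by visiting all $O(n^d)$ cells of a hyperplane arrangement. They also pose the problem of designing fair releases when groups differ in both costs and priors.

Dimension is a real obstacle for a worst-case agent. If many decision boundaries pass very close to her, her task is to satisfy as many linear inequalities as possible, which has no approximation scheme unless P = NP (Amaldi and Kann, 1995). The learner, however, cares about a population. Few members of a spread-out population can be close to the intersection of many independent hyperplanes, and this turns out to be enough. We need no margin condition on the classifiers, no convexity of costs, and no noise in the decisions.

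**Summary of contributions:**

- We define the local dimension $\Lambda\le d$ and prove that a random agent can reach at most $\exp(\frac32\Lambda^{1/3}n^{2/3})$ cells in expectation (Theorem 3.2).
- We compute exact best responses with $\exp(O(\Lambda^{1/3}n^{2/3}))$ expected oracle calls, and $\varepsilon$-best responses with $\exp(O(\Lambda/\varepsilon^2))$ (Theorem 3.4). The exponents $n^{2/3}$ and $1/\varepsilon^2$ are both optimal (Theorem 3.1).
- Our main result is an approximation scheme for the learner in the game of Cohen et al., with arbitrary priors, costs and labels (Theorem 4.3). It covers fairness objectives with group-specific priors, and its running time is polynomial in $d$.
- This scheme allows a small slack in the agents' utilities. Without slack, we show that the problem is NP-hard to approximate within a constant, even in one dimension (Theorem 4.2).
- For a learner who commits to a policy and agents with varying stakes, we give an approximation scheme with exact best responses. It competes with all public signaling schemes (Theorem 4.5).

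**Related Work.** Ghalme et al. (2021) and Bechavod et al. (2022) study agents who learn about a hidden rule from examples. Jagadeesan et al. (2021) obtain continuous aggregate behavior by adding noise to agents' perceptions. Hikri and Rosenfeld (2026) consider a learner who discloses ambiguous information, and train it with a surrogate loss. Diana et al. (2024) study minimax fairness when the classifier is public. To our knowledge, there was no previous approximation guarantee for the release problem beyond one dimension.

Section 4.4 is an instance of Bayesian persuasion (Kamenica and Gentzkow, 2011). The method of replacing posteriors by small samples and solving a linear program is due to Cheng et al. (2015). For public persuasion with many actions, Castiglioni et al. (2023) obtain a quasi-polynomial algorithm with approximate incentives. Our cell bound is what allows a constant sample size, even though agents have a continuum of actions. Our treatment of near-ties follows the robust Stackelberg equilibria of Gan et al. (2023), and our assumption on the population is in the spirit of smoothed analysis (Spielman and Teng, 2004).

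## 2 Model

The hypothesis class $\mathcal H=\{h_1,\dots,h_n\}$, with $n\ge2$, consists of linear classifiers $h_i(z)=\mathbb 1[w_i^\top z+b_i\ge0]$ on $\mathbb R^d$. An agent has features $x\in\mathbb R^d$, a label $y\in\{0,1\}$, a group $g\in[G]$, and a cost function $c:\mathbb R^d\to[0,\infty)$. Here $c(z)$ is her cost of moving to $z$. It is lower semicontinuous and satisfies $c(x)=0$. The tuple $(x,y,g,c)$ is drawn from a distribution $D$, with arbitrary correlations.

Agents have *reach* $R$, meaning that $c(z)\ge2$ outside the open Euclidean ball $B_x$ of radius $R$ around $x$. For example, $c(z)=\|z-x\|_p$ has reach $2$ for every $1\le p\le2$.

**Beliefs and Best Responses.** For a measure $P$ on $\mathcal H$, possibly signed, let
$$A_P(z)=\sum_i P(h_i)\,h_i(z).$$
An agent with belief $P$ has utility $u(z,P)=A_P(z)-c(z)$. Staying at $x$ gives at least $0$, and leaving $B_x$ gives at most $-1$. Since $u$ is upper semicontinuous, a best response exists and lies in $B_x$. An *$\varepsilon$-best response* is a point whose utility is within $\varepsilon$ of the maximum.

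**The Game with Partial Information Release.** Group $g$ has prior $\pi_g$. The learner has deployed a classifier $h$ in the support of every prior.

**Definition 2.1 (Release Game).**

1. The learner, who knows the priors and can sample from $D$, publishes $H\subseteq\mathcal H$ with $h\in H$.
2. Each agent in group $g$ best responds to the conditioned prior $\pi_g|_H$ and is then classified by $h$.

The game of Cohen et al. has one group, and its labels and costs are determined by $x$.

**The Local Dimension of a Population.** Our bounds depend on how often an agent can reach an intersection of hyperplanes.

**Definition 2.2 (Local Dimension).** The population has local dimension at most $\Lambda\ge1$ if every affine subspace $L$ of codimension $j\ge1$ satisfies
$$\Pr[\operatorname{dist}(x,L)\le R]\le(\Lambda/j)^{j/2}.$$

Since $j\le d$, every population satisfies this with $\Lambda=d$. In fixed dimension our results therefore need no distributional assumption.

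**Example 2.3 (Dimension-Free Populations).** A $j$-dimensional ball of radius $R$ has volume at most $(2\pi eR^2/j)^{j/2}$. So if every $j$-dimensional orthogonal projection of $x$ has density at most $K^j$, we may take $\Lambda=\max\{1,2\pi eK^2R^2\}$. This gives $\Lambda=O(1+R^2/\sigma^2)$ in each of the following cases:

- $x$ is Gaussian with covariance at least $\sigma^2I$.
- $x$ has independent coordinates with densities at most $1/\sigma$. Its projections have density at most $(C/\sigma)^j$ for an absolute constant $C$ (Rudelson and Vershynin, 2015).
- $x$ is log-concave with covariance at least $\sigma^2I$. Its projections have the same two properties, and an isotropic log-concave density on $\mathbb R^j$ is at most $C^j$ by the slicing theorem (Klartag and Lehec, 2025).

Definition 2.2 is preserved by translations and mixtures. It therefore also covers an *arbitrary* population whose features have been perturbed by $N(0,\sigma^2I)$. Agents see their perturbed features before they move.

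## 3 The Agents' Best Response Problem

We access costs through the oracle of Cohen et al. A query prescribes the outputs of some classifiers, and the oracle returns the infimum of $c$ over the resulting region. If all prescribed outputs are $1$ and the infimum is below $2$, it also returns a minimizer. We count oracle calls, draws from $D$, and solutions of explicit linear or convex quadratic programs as polynomial-time steps, and we ignore numerical precision.

### 3.1 A Lower Bound for Gaussian Populations

We adapt the hidden-set construction of Cohen et al. to a random agent.

**Theorem 3.1.** For every large $n$ there is a population with $\Lambda\le e$ and a uniform belief over $n$ linear classifiers with the following property. For $\varepsilon=n^{-1/3}/40$, any algorithm that finds an $\varepsilon$-best response with probability $2/3$ makes $2^{\Omega(n^{2/3})}=2^{\Omega(1/\varepsilon^2)}$ oracle calls in expectation.

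*Proof of Theorem 3.1.* Let $x\sim N(0,I_n)$, $R=1$, $h_i(z)=\mathbb 1[z_i\ge0]$ and $m=8\lfloor n^{2/3}/32\rfloor$. With probability $1-o(1)$, at least $m$ coordinates of $x$ lie in $(-n^{-1/3},0)$. Let $J$ consist of the first $m$ such coordinates. If there are too few, give every move cost $2$.

For $S\subseteq J$, obtain $z_S$ from $x$ by setting the coordinates in $S$ to zero, so that $\|z_S-x\|_2\le1/2$. Let $c(z_S)=|S|/n$, except that one uniformly random $S^\star\subseteq J$ of size $m/2$ has the discounted cost $3m/(8n)$. All other points cost $2$. The point $z_{S^\star}$ beats every other point by at least $m/(8n)>\varepsilon$.

Consider a query, and let $I\subseteq J$ index the classifiers in $J$ that it requires to output $1$. If its region contains any $z_S$, then $I\subseteq S$ and the region also contains $z_I$. The discount can therefore affect the answer only if $I\subseteq S^\star$ and $|I|\ge3m/8$. For a fixed query this has probability at most $2^{-3m/8}$.

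Comparing with the run in which there is no discount, an algorithm making $Q$ queries succeeds with probability at most $(Q+1)2^{-3m/8}+o(1)$. Markov's inequality extends the bound to the expected number of queries. ∎

### 3.2 Few Cells Are Within Reach

A list $T$ of classifiers partitions $\mathbb R^d$ into *cells*, on each of which all their outputs are constant. Let $N_x(T)$ be the number of cells that meet $B_x$.

**Theorem 3.2.** For every list $T$ of $m$ linear classifiers,
$$\mathbb E_x\,N_x(T)\le\exp\left(\tfrac32\Lambda^{1/3}m^{2/3}\right).$$

*Proof of Theorem 3.2.* Call a sublist $J$ *shattered* if all $2^{|J|}$ output patterns on $J$ occur in $B_x$. A set family has at most as many members as there are sets that it shatters (Pajor, 1985). Hence $N_x(T)$ is at most the number of shattered sublists, including the empty one.

Let $J\ne\emptyset$ be shattered. Let $K\subseteq\mathbb R^J$ be the image of the closure of $B_x$ under $z\mapsto(w_i^\top z+b_i)_{i\in J}$, which is compact and convex. For any $\lambda\in\mathbb R^J$, shattering gives $v\in K$ with $v_i<0$ where $\lambda_i>0$, and $v_i\ge0$ elsewhere. Thus $\lambda^\top v\le0$, and the inequality is strict if some $\lambda_i>0$. This has two consequences.

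1. No hyperplane strictly separates $K$ from the origin, so $0\in K$.
2. The vectors $(w_i)_{i\in J}$ are linearly independent. Otherwise $\sum_i\lambda_iw_i=0$ for some $\lambda$ with a positive entry. Then $\lambda^\top v$ is constant on $K$, and the constant is $0$ because $0\in K$. This contradicts the strict inequality.

So the hyperplanes of $J$ meet in an affine subspace of codimension $|J|$, and $x$ is within distance $R$ of it. This subspace does not depend on $x$. Put $t=\Lambda^{1/3}m^{2/3}$. By Definition 2.2 and $j^j\ge j!$,
$$\mathbb E\,N_x(T)\le1+\sum_{j\ge1}\binom mj\left(\frac\Lambda j\right)^{j/2}\le\sum_{j\ge0}\left(\frac{t^j}{j!}\right)^{3/2}\le\left(\sum_{j\ge0}\frac{t^j}{j!}\right)^{3/2}=e^{3t/2}.\qquad∎$$

The cells meeting $B_x$ can be listed in time $N_x(T)\cdot\mathrm{poly}(m,d)$, each with a *witness* point in $B_x$. To do so, add the classifiers one at a time and test both extensions of each surviving cell. A linear program finds a point of the cell, if there is one. A quadratic program finds the point of its closure nearest to $x$. The cell meets $B_x$ exactly when this nearest point lies in $B_x$, in which case the segment between the two points contains a witness.

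### 3.3 A Dimension-Free Algorithm

Theorem 3.2 lets an agent replace her belief $P$ by a small sample. Call a list $T$ *$\gamma$-faithful* for $(x,P)$ if, for all $z,z'\in B_x$,
$$f(z)\le f(z')\text{ for all }f\in T\quad\Longrightarrow\quad A_P(z)\le A_P(z')+\gamma.$$
In particular, $A_P$ then varies by at most $\gamma$ on the part of any cell that lies in $B_x$. The next lemma is proved in Appendix A.

**Lemma 3.3.** Fix $P$ and $\gamma\in(0,1]$. Let $T$ consist of $m_\gamma=\lceil30^3\Lambda/\gamma^3\rceil$ independent draws from $P$. The probability over $x$ and $T$ that $T$ is not $\gamma$-faithful is at most $e^{-1/\gamma^2}\le\gamma$.

> **Algorithm 1: Best Response**
>
> **Input:** an agent, a belief $P$, and a list $T$.
> 1. List the cells of $T$ that meet $B_x$.
> 2. For each cell, ask the oracle for the cheapest point accepted by every classifier of $T$ that accepts the cell.
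> 3. Output the returned point with the largest utility $u(\cdot,P)$.

**Theorem 3.4.** Fix any belief $P$ and draw an agent from $D$.

1. With $T=\mathcal H$, Algorithm 1 always returns an exact best response, and makes at most $\exp(\frac32\Lambda^{1/3}n^{2/3})$ oracle calls in expectation.
2. With $T$ consisting of $m_\varepsilon$ draws from $P$, it returns an $\varepsilon$-best response with probability at least $1-e^{-1/\varepsilon^2}$, and makes $\exp(O(\Lambda/\varepsilon^2))$ oracle calls in expectation.

The expected running times obey the same bounds up to a factor $\mathrm{poly}(n,d)$.

*Proof of Theorem 3.4.* A best response $z^\star$ has $c(z^\star)\le1$, so its cell is listed. The point $z$ returned for this cell has $c(z)\le c(z^\star)$, and hence lies in $B_x$. Every classifier of $T$ that accepts $z^\star$ also accepts $z$. If $T=\mathcal H$, this gives $A_P(z)\ge A_P(z^\star)$. If $T$ is $\varepsilon$-faithful, it gives $A_P(z)\ge A_P(z^\star)-\varepsilon$. Now apply Lemma 3.3 and Theorem 3.2, using $\Lambda^{1/3}m_\varepsilon^{2/3}=O(\Lambda/\varepsilon^2)$. ∎

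## 4 The Learner's Optimization Problem

We now turn to the choice of what to release. The lemmas of this section are proved in Appendix B.

### 4.1 The Setup: Accuracy, Fairness and Near-Ties

Let $r_{g,y}$ be the probability that an agent is in group $g$, has label $y$, and is classified correctly. The learner maximizes $\Phi(r)$, where $\Phi:[0,1]^{2G}\to\mathbb R$ is efficiently computable and $1$-Lipschitz in $\ell_1$. Accuracy is $\Phi(r)=\sum_{g,y}r_{g,y}$. After rescaling, other examples include the accuracy on the worst-off group, and accuracy minus a penalty for unequal true positive rates.

Fix an agent and a release $H$. For $b\in\{0,1\}$, define
$$V_b=\max\Big\{-1,\ \sup_{z:\,h(z)=b}u(z,\pi_g|_H)\Big\},\qquad M_H=V_y-V_{1-y}.$$
Thus $M_H$ measures how strongly she prefers the actions that lead to her correct label.

Let $\eta\in(0,1)$. If $M_H>\eta$, all her $\eta$-best responses are classified correctly. If $M_H<-\eta$, none is. We count the remaining agents in the way that is worst for the learner. For a random variable $M$ defined on agents, let
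$$\mathrm{val}_\eta(M)=\min\Big\{\Phi(r):\ \Pr[g,y,M>\eta]\le r_{g,y}\le\Pr[g,y,M\ge-\eta]\ \text{ for all }g,y\Big\}.$$
The *$\eta$-robust utility* of a release is $U_\eta(H)=\mathrm{val}_\eta(M_H)$. The learner obtains at least $U_\eta(H)$ whenever agents play $\eta$-best responses, and in particular when they play exact ones.

**Lemma 4.1.** If $0\le\theta\le\eta$ and $\Pr[|M-M'|>\theta]\le\beta$, then $\mathrm{val}_{\eta-\theta}(M')\ge\mathrm{val}_\eta(M)-\beta$.

### 4.2 NP-Hardness of Approximation Without Slack

Cohen et al. showed that finding an exactly optimal release is NP-hard. By exploiting near-ties, we strengthen this to a constant gap.

**Theorem 4.2.** Consider one group, threshold classifiers, $x$ uniform on $[0,1]$, and $c(z)=|z-x|$. Under exact best responses, it is NP-hard to distinguish instances with optimal accuracy $1$ from instances with optimal accuracy at most $0.84$.

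*Proof of Theorem 4.2.* We reduce from Partition, with positive integers $a_i$ summing to $2\tau$. Put $q=1000\tau$, $W_0=3q+\tau$, and
$$t_1=1-\frac{2q}{W_0-1/2},\qquad t^\star=1-\frac{2q}{W_0},\qquad t_2=1-\frac q{W_0+1/2}.$$
Then $0.333<t_1<t^\star<0.334$ and $0.666<t_2<0.667$. The label is $y=\mathbb 1[x\ge t^\star]$, and the deployed threshold is $1$. The prior gives unnormalized weight $q$ to each of the thresholds $t_1,t_2,1$, and weight $a_i$ to the unreachable threshold $10+i$.

Let $W$ be the total weight of a release $H$, and let $\varphi(z)=A_{\pi|_H}(z)-z$. An agent maximizes $\varphi$ over her own position and the released thresholds above it. She is accepted if she chooses $1$.

- **Case 1: $t_1\notin H$.** If $t_2\in H$, then $\varphi(1)-\varphi(t_2)\ge0.499-0.334>0$. Also $\varphi(1)\ge-0.002$. All agents in $(0.002,t^\star)$ are therefore accepted, and the error exceeds $0.33$.
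- **Case 2: $t_1\in H$ and $t_2\notin H$.** An agent in $[t^\star,1/2)$ gains at most $1/2$ by moving to $1$, which is less than her cost. The error exceeds $0.16$.
- **Case 3: $t_1,t_2\in H$.** Here
$$\varphi(1)-\varphi(t_2)=\frac qW-\frac q{W_0+1/2},\qquad\varphi(1)-\varphi(t_1)=\frac{2q}W-\frac{2q}{W_0-1/2}.$$
If $W<W_0$, both differences are positive and all agents in $(0.002,t_1)$ are accepted. If $W>W_0$, the first is negative and all agents in $[t^\star,t_2]$ are rejected. Either way the error exceeds $0.33$.

  If $W=W_0$, the first difference is positive and the second is negative. Agents with $x\le t_1$ are rejected, and those with $x\ge t_2$ are accepted. An agent in between is accepted when $2q/W_0>1-x$, that is, when $x>t^\star$. The error is zero.

The accuracy is therefore $1$ for some release if a subset of the $a_i$ sums to $\tau$, and at most $0.84$ otherwise. ∎

### 4.3 An Approximation Scheme for Arbitrary Priors

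We now state our main result.

**Theorem 4.3.** For any priors $\pi_1,\dots,\pi_G$, any objective $\Phi$, and any $\varepsilon,\eta\in(0,1)$, Algorithm 2 returns a release $H\ni h$ such that, with probability at least $9/10$,
$$U_{\eta/2}(H)\ \ge\ \max_{H'\ni h}U_\eta(H')-\varepsilon.$$
Its expected running time is $n^{O(\Lambda G^7/(\varepsilon\eta)^6)}\cdot\mathrm{poly}(d)$.

We compare beliefs by how different they look to a random agent. For a signed measure $\mu$, let
$$\|\mu\|_x=\sup_{z\in B_x}|A_\mu(z)|,\qquad\|\mu\|=\mathbb E_x\|\mu\|_x.$$
Both are seminorms bounded by $\|\mu\|_1$. Points outside $B_x$ do not affect $V_0$ or $V_1$, so
$$|M_H-M_{H'}|\le2\,\big\|\pi_g|_H-\pi_g|_{H'}\big\|_x.\tag{1}$$
The next lemma controls both sampling and randomized rounding. We write $\delta_f$ for the unit mass on $f$.

**Lemma 4.4.** Let $\mu=\sum_ja_j\delta_{f_j}$, where the random pairs $(a_j,f_j)$ are independent, $0\le a_j\le1/k$ for a positive integer $k$, and $\mathbb E\sum_ja_j\le1$. Then $\mathbb E\|\mu-\mathbb E\mu\|\le10(\Lambda/k)^{1/6}$.

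For a multiset $L$ of $k$ classifiers, let $Q_L$ be the uniform distribution on $L$, counting multiplicity. By Lemma 4.4, every posterior is close to some $Q_L$. The learner cannot simply release $L$, because agents would weight its members by their priors. The algorithm instead searches for a release whose posteriors imitate the guessed multisets. Set
$$\theta=\eta/6,\qquad\gamma=\frac{\varepsilon\eta}{1000G},\qquad k=\lceil\Lambda(10/\gamma)^6\rceil.$$

> **Algorithm 2: The Learner's Optimization Problem**
>
> 1. **Guess.** For each group $g$, enumerate a multiset $L_g$ of size $k$ and a number $W_g=\pi_g(h_i)(1-\gamma)^{-j}>0$, where $i\in[n]$ and $0\le j\le\lceil\gamma^{-1}\ln n\rceil$. Call $h_i$ *heavy* if $\pi_g(h_i)>W_g/k$ for some $g$. Also enumerate a set $K$ consisting of $h$ and at most $Gk$ heavy classifiers.
> 2. **Fit.** For $\xi\in[0,1]^n$, let $\mu_g(\xi)=\sum_i\xi_i\,\pi_g(h_i)\,\delta_{h_i}/W_g$. Let $Y$ be the polytope of vectors $\xi$ that equal $1$ on $K$, equal $0$ on all other heavy classifiers, and give every $\mu_g(\xi)$ total mass in $[1-\gamma,1]$. Skip the guess if $Y$ is empty. Otherwise find $\bar\xi\in Y$ approximately minimizing
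> $$\Psi(\xi)=\sum_g\|\mu_g(\xi)-Q_{L_g}\|.$$
> 3. **Round.** Form a candidate release by including each $h_i$ independently with probability $\bar\xi_i$. Run steps 2 and 3 five times for each guess.
> 4. **Select.** Estimate the robust utility of every candidate and output the best.

*Proof of Theorem 4.3.* Let $H^\star$ maximize $U_\eta$. We go through the four steps, specifying steps 2 and 4 along the way.

*Step 1.* The mass $\pi_g(H^\star)$ lies between its largest atom and $n$ times that atom. So some guess satisfies $(1-\gamma)W_g\le\pi_g(H^\star)\le W_g$ for all $g$. For these values, $H^\star$ has at most $Gk$ heavy members, and we take $K$ to consist of them and $h$. Applying Lemma 4.4 to $k$ draws from $\pi_g|_{H^\star}$ shows that some $L_g$ satisfies
$$\big\|Q_{L_g}-\pi_g|_{H^\star}\big\|\le\gamma.\tag{2}$$
Fix this guess. The indicator vector $\xi^\star$ of $H^\star$ lies in $Y$, and $\Psi(\xi^\star)\le2G\gamma$.

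*Step 2.* The function $\Psi$ is convex. Given $\xi\in Y$, we construct a random affine function as follows. Draw a fresh agent. For each $g$, draw a list $T_g$ of $m_\gamma$ classifiers from the normalization of $\mu_g(\xi)$, and list the cells of $T_g\cup L_g$ that meet $B_x$. Choose a witness $z_g$ and a sign $s_g$ that maximize $s_g\big(A_{\mu_g(\xi)}(z_g)-A_{Q_{L_g}}(z_g)\big)$. Define
$$\ell(\xi')=\sum_gs_g\big(A_{\mu_g(\xi')}(z_g)-A_{Q_{L_g}}(z_g)\big).$$

By the definition of the seminorm, $\mathbb E\,\ell(\xi^\star)\le\Psi(\xi^\star)$. The $g$-th term of $\ell(\xi)$ is within $\gamma$ of $\|\mu_g(\xi)-Q_{L_g}\|_x$ if $T_g$ is faithful, and within $1$ otherwise. Lemma 3.3 therefore gives $\mathbb E\,\ell(\xi)\ge\Psi(\xi)-2G\gamma$.

Run projected online gradient descent on these functions, generating each one at the current iterate. The polytope $Y$ has diameter at most $\sqrt n$, and the gradients in its free coordinates have norm at most $G\sqrt n$. After $t$ rounds the average regret is $O(Gn/\sqrt t)$ (Zinkevich, 2003), which is at most $G\gamma$ for a suitable $t=O(n^2/\gamma^2)$. By convexity, the average iterate $\bar\xi$ satisfies
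$$\mathbb E\,\Psi(\bar\xi)\le\Psi(\xi^\star)+3G\gamma\le5G\gamma.\tag{3}$$

*Step 3.* Let $H$ be the rounded set, which contains $h$. Only classifiers that are not heavy are rounded at random, so Lemma 4.4 gives $\mathbb E\|\mu_g(\mathbb 1_H)-\mu_g(\bar\xi)\|\le\gamma$.

Given $\bar\xi$, the total mass $Z_g$ of $\mu_g(\mathbb 1_H)$ has mean in $[1-\gamma,1]$ and variance at most $1/k$. Since $\pi_g|_H=\mu_g(\mathbb 1_H)/Z_g$,
$$\mathbb E\big\|\pi_g|_H-\mu_g(\mathbb 1_H)\big\|\le\mathbb E|1-Z_g|\le2\gamma.$$
Combining these two bounds with (2) and (3) yields
$$\mathbb E\sum_g\big\|\pi_g|_H-\pi_g|_{H^\star}\big\|\le9G\gamma.$$
With probability at least $31/32$, one of the five runs produces a candidate $H_0$ for which this sum is at most $18G\gamma$. By (1) and Markov's inequality, $\Pr[|M_{H_0}-M_{H^\star}|>\theta]\le36G\gamma/\theta\le\varepsilon/4$. Lemma 4.1 then gives
$$U_{\eta-\theta}(H_0)\ge U_\eta(H^\star)-\varepsilon/4.\tag{4}$$

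*Step 4.* For a candidate $H$ and an agent, draw a list $T$ of $m_\gamma$ classifiers from $\pi_g|_H$. List the cells $C$ of $T\cup\{h\}$ that meet $B_x$, with witnesses $z_C$. Let $\hat V_b$ be the maximum of $-1$ and the numbers $A_{\pi_g|_H}(z_C)-\inf_Cc$, over the listed cells on which $h=b$. Put $\hat M_H=\hat V_y-\hat V_{1-y}$.

If $T$ is faithful, then $|\hat V_b-V_b|\le\gamma$. Indeed, only points of cost below $2$ can raise either quantity above $-1$. These points lie in $B_x$, where the acceptance probability varies by at most $\gamma$ within a cell. A union bound over the groups now gives $\Pr[|\hat M_H-M_H|>\theta]\le G\gamma$.

For each candidate, estimate the $4G$ probabilities that define $\mathrm{val}_{\eta-2\theta}(\hat M_H)$ to within $\varepsilon/(100G)$ by sampling agents. By Hoeffding's inequality, $\mathrm{poly}(G,1/\varepsilon,k,\log n)$ samples per candidate make all estimates accurate with probability $19/20$. Minimizing $\Phi$ over a grid of the same spacing then determines each value to within $\varepsilon/8$.

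Output the candidate $H$ with the largest estimate. Applying Lemma 4.1 twice and then (4),
$$
\begin{aligned}
U_{\eta-3\theta}(H)&\ge\mathrm{val}_{\eta-2\theta}(\hat M_H)-G\gamma\\
&\ge\mathrm{val}_{\eta-2\theta}(\hat M_{H_0})-\varepsilon/4-G\gamma\\
&\ge U_{\eta-\theta}(H_0)-\varepsilon/4-2G\gamma\ \ge\ U_\eta(H^\star)-\varepsilon.
\end{aligned}
$$
Here $\eta-3\theta=\eta/2$, and the total failure probability is below $1/10$.

Finally, there are $n^{O(Gk)}$ guesses. Every cell enumeration involves $O(k)$ classifiers, and $\Lambda\le k$. By Theorem 3.2, summed over the groups, it takes expected time $Ge^{O(k)}\mathrm{poly}(n,d)$. Since $Gk=O(\Lambda G^7/(\varepsilon\eta)^6)$, the running time follows. ∎

Running the algorithm once for each admissible $h$ also optimizes the deployed classifier together with the release.

### 4.4 Optimal Release with Commitment

So far, agents condition only on the event $h\in H$. We now consider agents who also know how the learner chooses its message.

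The classifier is drawn from a common prior $\pi$, independently of the agents. The learner commits to a *public signaling scheme*, which is any randomized map from classifiers to messages. Agents form the exact posterior $P$ and best respond exactly.

Each agent also has a stake $v\in(0,1]$ in being accepted, and maximizes $vA_P(z)-c(z)$. We assume that stakes vary, in the sense that $v$ has density at most $\kappa$ given $(x,y,g,c)$. Let $r(P)$ be the vector of rates given posterior $P$. The value of a scheme is $\Phi(\mathbb E\,r(P))$.

A *$k$-list scheme* announces a multiset $L$ of $k$ classifiers containing the deployed one, in such a way that the exact posterior is $Q_L$.

**Theorem 4.5.** For every prior and every $\varepsilon\in(0,1)$, there is a $k$-list scheme with $k=O(\Lambda(\kappa/\varepsilon)^{12})$ whose value is within $\varepsilon$ of the supremum over all public signaling schemes. Such a scheme can be computed, with probability $9/10$, in expected time $n^{O(k)}(2G/\varepsilon)^{O(G)}\mathrm{poly}(d)$.

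Near-ties are harmless here because beliefs are correct. An agent who moves to $z$ is accepted with probability exactly $A_P(z)$, and this quantity is stable on average over stakes.

**Lemma 4.6.** The vector $r(P)$ does not depend on how ties are broken, and $\|r(P)-r(Q)\|_1\le8\kappa\sqrt{\|P-Q\|}$.

*Proof of Theorem 4.5.* Consider weights $\alpha_L\ge0$ on multisets of size $k$ that satisfy
$$\sum_L\alpha_LQ_L=\pi.\tag{5}$$
When $h_i$ is deployed, announce $L$ with probability $\alpha_LQ_L(h_i)/\pi(h_i)$. Then $L$ is announced with total probability $\alpha_L$, and its posterior is $Q_L$. So every solution of (5) defines a $k$-list scheme.

Now take any scheme. Its random posterior $P$ has mean $\pi$. Let $L$ consist of $k$ independent draws from $P$. The law of $L$ satisfies (5). By Lemma 4.6, Jensen's inequality and Lemma 4.4,
$$\|\mathbb E\,r(Q_L)-\mathbb E\,r(P)\|_1\le8\kappa\sqrt{10}\,(\Lambda/k)^{1/12}\le\varepsilon/2$$
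for a suitable $k$ of the stated order. This proves existence.

To compute the scheme, estimate each of the at most $n^k$ vectors $r(Q_L)$ to $\ell_1$ error $\varepsilon/8$ by sampling agents. Their exact best responses are given by Algorithm 1 with $T=L$, comparing the returned points by $vA_{Q_L}-c$. Call the estimates $\hat r_L$.

Take a grid on $[0,1]^{2G}$ with spacing $s=\varepsilon/(32G)$. For each grid point, a linear program tests whether some solution of (5) places $\sum_L\alpha_L\hat r_L$ within $\ell_\infty$ distance $s$ of it. Return a solution for the feasible grid point with the largest $\Phi$. Restricting to lists loses at most $\varepsilon/2$, estimation loses at most $\varepsilon/4$, and the grid loses at most $\varepsilon/8$. The running time follows from Theorem 3.4 and $\Lambda\le k$. ∎

## Conclusion

For linear classifiers, the complexity of Bayesian strategic classification is controlled by how far agents can move relative to the spread of the population. When this ratio is bounded, both best responses and information release can be approximated in polynomial time in any dimension. This includes fair release to groups with different priors.

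The results have several limits. The exponents in the learner's running times are large, so the algorithms establish tractability but are not yet practical. Under $\ell_\infty$ costs the reach grows like $\sqrt d$, and our bounds again depend on the dimension. The lower bound in Theorem 3.1 uses non-convex costs, and faster best responses may be possible for Euclidean ones.

## A Missing Proofs of Section 3

*Proof of Lemma 3.3.* We use the double-sampling argument of Haussler and Welzl (1987), with Theorem 3.2 in place of a VC bound. Write $m=m_\gamma$. For $z,z'\in B_x$, let $S_{z,z'}=\{f:f(z)=1,\ f(z')=0\}$.

If $T$ is not faithful, it misses some $S_{z,z'}$ of $P$-measure greater than $\gamma$. Since $\gamma m\ge8$, Chebyshev's inequality shows that an independent sample $T'$ of size $m$ hits this set at least $\gamma m/2$ times with probability at least $1/2$. The failure probability is therefore at most $2\Pr[E]$. Here $E$ is the event that some $S_{z,z'}$ is missed by $T$ and hit at least $\gamma m/2$ times by $T'$.

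Condition on $x$ and on the $2m$ draws. For each $i$, swap the $i$-th entries of $T$ and $T'$ independently with probability $1/2$, which preserves their joint distribution. The sets $S_{z,z'}$ have at most $N^2$ distinct traces on the draws, where $N=N_x(T\cup T')$. Each trace causes $E$ with probability at most $2^{-\gamma m/2}$. Using $\min\{1,a^2\}\le a$ and Theorem 3.2,
$$2\Pr[E]\le2\,\mathbb E\min\{1,N^22^{-\gamma m/2}\}\le2\cdot2^{-\gamma m/4}\exp\left(\tfrac32\Lambda^{1/3}(2m)^{2/3}\right).$$
Since $(\Lambda/m)^{1/3}\le\gamma/30$, the last factor is at most $e^{0.08\gamma m}\le2^{\gamma m/8}$. The failure probability is thus at most $2\cdot2^{-\gamma m/8}\le e^{-1/\gamma^2}$. ∎

## B Missing Proofs of Section 4

*Proof of Lemma 4.1.* Let $\beta_{g,y}=\Pr[g,y,|M-M'|>\theta]$. Then
$$\Pr[g,y,M'>\eta-\theta]\ge\Pr[g,y,M>\eta]-\beta_{g,y},$$
$$\Pr[g,y,M'\ge-(\eta-\theta)]\le\Pr[g,y,M\ge-\eta]+\beta_{g,y}.$$
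Every vector feasible for $\mathrm{val}_{\eta-\theta}(M')$ is therefore within $\ell_1$ distance $\sum_{g,y}\beta_{g,y}\le\beta$ of one feasible for $\mathrm{val}_\eta(M)$. The claim follows because $\Phi$ is $1$-Lipschitz. ∎

*Proof of Lemma 4.4.* Let $s_j$ be independent uniform signs. By symmetrization,
$$\mathbb E\|\mu-\mathbb E\mu\|\le2\,\mathbb E\Big\|\sum_js_ja_j\delta_{f_j}\Big\|.$$
Condition on the pairs $(a_j,f_j)$. Sort them by decreasing weight and cut them into consecutive blocks $I_1,I_2,\dots$ of size $k$, where the last block may be shorter. Let $\omega_b$ be the largest weight in $I_b$. For $b\ge2$, this is at most the average weight in $I_{b-1}$. Hence
$$\sum_b\omega_b\le\frac{1+\sum_ja_j}{k}.$$

For $N$ vectors of Euclidean norm at most $\rho$, the expected maximum absolute inner product with a random sign vector is at most $\rho\sqrt{2\ln(2N)}$ (Massart, 2000). As $z$ ranges over $B_x$, the vector $(a_jf_j(z))_{j\in I_b}$ takes at most $N_x(I_b)$ values, each of norm at most $\omega_b\sqrt k$. Jensen's inequality and Theorem 3.2 give
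$$\mathbb E_s\Big\|\sum_{j\in I_b}s_ja_j\delta_{f_j}\Big\|\le\omega_b\sqrt{2k\left(\ln2+\tfrac32\Lambda^{1/3}k^{2/3}\right)}\le2.1\,\omega_b\,k\,(\Lambda/k)^{1/6}.$$
Summing over the blocks and using $\mathbb E\sum_ja_j\le1$ gives $\mathbb E\|\mu-\mathbb E\mu\|\le8.4(\Lambda/k)^{1/6}$. ∎

*Proof of Lemma 4.6.* Fix $(x,y,g,c)$ and let $\gamma=\|P-Q\|_x\le1$. Define $F_P(v)=\max_z\{vA_P(z)-c(z)\}$. Let $a_P(v)$ be the acceptance probability at any best response for stake $v$. All best responses lie in $B_x$, so $|F_P-F_Q|\le\gamma$. For $v<v'$, optimality gives
$$(v'-v)\,a_P(v)\le F_P(v')-F_P(v)\le(v'-v)\,a_P(v').$$
Thus $a_P$ is nondecreasing and is a subgradient of the convex function $F_P$. It is unique for all but countably many $v$, so tie-breaking does not affect $r(P)$.

For $0<t\le1$ and $v\le1-t$, the same inequalities yield $a_P(v)\le a_Q(v+t)+2\gamma/t$. Since $a_Q$ is nondecreasing and both functions take values in $[0,1]$,
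$$\int_0^1(a_P-a_Q)_+\,dv\le\int_0^{1-t}\big(a_Q(v+t)-a_Q(v)\big)\,dv+\frac{2\gamma}t+t\le2t+\frac{2\gamma}t.$$
Take $t=\sqrt\gamma$, or let $t\to0$ if $\gamma=0$. Adding the symmetric bound gives $\int_0^1|a_P-a_Q|\,dv\le8\sqrt\gamma$.

An agent is classified correctly with probability $a_P(v)$ if $y=1$, and with probability $1-a_P(v)$ if $y=0$. The density bound on $v$ and Jensen's inequality now give
$$\|r(P)-r(Q)\|_1\le\mathbb E|a_P(v)-a_Q(v)|\le8\kappa\,\mathbb E\sqrt{\|P-Q\|_x}\le8\kappa\sqrt{\|P-Q\|}.\qquad∎$$
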